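\documentclass[10pt]{scrartcl}

\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\vec}[1]{\boldsymbol{#1}}
\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\abs}[1]{\lvert #1 \rvert}
\newcommand{\inner}[1]{\langle #1 \rangle}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1.}\ }
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{The Gap between Pairwise and Multiple Alignment of Partitions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The instability of a cluster ensemble can be scored by aligning its partitions in pairs or all at once. Jain \cite{Jain2016} related both scores to the variation about a mean partition. His inequalities place the ratio of the two scores between $1$ and $2$. We determine how far they can be improved. For soft partitions with $\ell$ clusters, the largest ratio is $2-\Theta(\ell^{-2})$, taken over all ensemble sizes and all numbers of data points. It is exactly $5/3$ for two clusters and exactly $2-\frac43\sin^2\frac{\pi}{3\ell}$ for three partitions. For hard partitions, the ratio stays bounded away from $2$. The results carry over to the pairwise lower bound on the cost of a Wasserstein barycenter.
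\end{abstract}

\section{Introduction}

Repeated runs of a clustering algorithm produce an ensemble of partitions. Consensus clustering summarizes the ensemble, for example by a mean partition \cite{Dimitriadou2002}. Stability analysis measures its spread in order to select the number of clusters \cite{Luxburg2010}. Both tasks have to match clusters across partitions, because cluster labels are arbitrary.

The usual instability score $G$ matches every pair of partitions separately. In \cite{Jain2016}, Section 4.3, Jain proposed a score $g$ that fixes one labelling per partition. He compared both scores with the variation $F$ about a mean partition and obtained
\begin{equation}\label{eq:jain}
F \leq G \leq g.
\end{equation}
His equivalence of mean partitions and optimal multiple alignments amounts to $g=2F$. The second inequality is an equality for any two partitions. The first one reads $g\leq 2G$, and it raises the question how much a consistent labelling can really cost.

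The same comparison occurs for point sets. Bandelt, Crama, and Spieksma \cite{Bandelt1994} built multi-dimensional assignments from pairwise ones. Kuroki and Matsui \cite{Kuroki2009} improved their approximation ratio for squared distances by passing to a conic relaxation. Closest to our work, von Lindheim \cite{Lindheim2022a,Lindheim2022b} proved the analogue of \eqref{eq:jain} for Wasserstein barycenters and gave worst-case examples for several algorithms. He also improved the factor $2$ by a term computed from the instance (\cite{Lindheim2022b}, Remark 4.6). We know of no earlier bound below $2$ that depends on the number of clusters alone.

In this contribution, we study the largest possible ratio $\kappa_\ell$ of $g$ to $G$ for partitions with $\ell$ clusters. There are three results:
\begin{enumerate}
\item \emph{Order of the gap}: We show that $\kappa_\ell=2-\Theta(\ell^{-2})$. Thus the inequality $F\leq G$ can be improved for every $\ell$, by a relative amount of order $\ell^{-2}$ and no more.
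\item \emph{Exact constants}: We show that $\kappa_2=5/3$. We also find the largest ratio for three partitions and any $\ell$.
\item \emph{Hard partitions}: We show that hard partitions never exceed the ratio $31/16$. Approaching $2$ therefore requires soft memberships.
\end{enumerate}
The lower bounds come from three interlaced regular polygons. Points on a circle are a familiar source of incompatible matchings \cite{Li2019,Lindheim2022a}, and the example is easy to analyze. Most of the work goes into showing that large ensembles in high dimension cannot do substantially better.

\section{Background}

We use the setting of \cite{Jain2016}, with $m$ data points and $\ell\geq2$ clusters. We write $[\ell]=\{1,\ldots,\ell\}$.

\subsubsection*{Partitions and their Distance}

Let
\[
\set{X}=\{\vec X\in[0,1]^{\ell\times m} \,:\, \vec X^T\vec 1_\ell=\vec 1_m\}.
\]
Row $k$ of a matrix $\vec X\in\set X$ lists the memberships of the data points in cluster $k$. A partition $X$ is the set of all row permutations of such a matrix, and its elements are the representations of $X$. A partition is hard if all memberships are $0$ or $1$. We call arbitrary partitions soft. The set $\set P$ of partitions carries the metric
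\[
\delta(X,Y)=\min\{\norm{\vec X-\vec Y} \,:\, \vec X\in X,\ \vec Y\in Y\},
\]
where $\norm{\cdot}$ is the Euclidean (Frobenius) norm. Representations that attain the minimum are in optimal position. These definitions also make sense for arbitrary real $(\ell\times m)$-matrices, whose classes are configurations of $\ell$ points in $\R^m$.

\subsubsection*{Instability Scores}

Let $(X_1,\ldots,X_n)$ be a sample of partitions. A multiple alignment is a choice of one representation $\vec X_i\in X_i$ for each $i$. The three scores are
\[
G=\frac1{n^2}\sum_{i,j}\delta(X_i,X_j)^2,\qquad
g=\min_{\vec X_i\in X_i}\frac1{n^2}\sum_{i,j}\norm{\vec X_i-\vec X_j}^2,\qquad
F=\min_{Z\in\set P}\frac1n\sum_i\delta(X_i,Z)^2.
\]
The function minimized in $F$ is the Fr\'echet function, and its minimizers are the mean partitions. Every multiple alignment satisfies
\[
\frac1{n^2}\sum_{i,j}\norm{\vec X_i-\vec X_j}^2=2\min_{\vec Z\in\R^{\ell\times m}}\frac1n\sum_i\norm{\vec X_i-\vec Z}^2.
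\]
The minimum is attained at the average of the $\vec X_i$, which lies in $\set X$. Minimizing over alignments gives $g=2F$. It also shows that a mean partition minimizes the Fr\'echet function among all real matrices.

\section{Gap Theorems for Partitions}

This section states the results and presents the example. The upper bounds are proved in the appendix. We define $\kappa_\ell$ as the smallest constant such that $g\leq\kappa_\ell\, G$ for all $n$, all $m$, and all samples of partitions with $\ell$ clusters. The best form of \eqref{eq:jain} is then
\[
\frac{2}{\kappa_\ell}\,F\leq G\leq g.
\]

\subsection{Three Polygons}

We set
\[
\alpha=\frac{2\pi}{3\ell}\qquad\text{and}\qquad
\gamma_\ell=\frac{4+2\cos\alpha}{3}=2-\frac43\sin^2\frac{\pi}{3\ell}.
\]
Suppose that $m\geq2$. Choose orthonormal vectors $\vec u,\vec v\in\R^m$ and a radius $0<r\leq1/\ell$. The points
\[
\vec y_p=\tfrac1\ell\vec 1_m+r\cos(p\alpha)\,\vec u+r\sin(p\alpha)\,\vec v,\qquad p=1,\ldots,3\ell,
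\]
form a regular $3\ell$-gon in $[0,1]^m$. For $i=1,2,3$, the points $\vec y_p$ with $p\equiv i \pmod 3$ form a regular $\ell$-gon and sum to $\vec 1_m$. Hence they are the rows of a partition $X_i$.

Adjacent vertices of the $3\ell$-gon have squared distance $d_1=2r^2(1-\cos\alpha)$. All other pairs have squared distance at least $d_2=2r^2(1-\cos2\alpha)=(2+2\cos\alpha)d_1$. Any two of the partitions can be matched along adjacent vertices, so that $G=\frac29\ell\cdot3d_1$.

A multiple alignment splits the vertices into $\ell$ triples. Each triple contains a non-adjacent pair, so its three squared distances sum to at least $2d_1+d_2$. Triples of consecutive vertices attain this value. Therefore
\begin{equation}\label{eq:example}
g=\tfrac29\,\ell\,(2d_1+d_2)=\gamma_\ell\,G.
\end{equation}
No other sample of this size has a larger ratio.

\begin{proposition}\label{prop:three}
Every sample of three partitions with $\ell$ clusters satisfies $g\leq\gamma_\ell\,G$.
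\end{proposition}

\subsection{The Alignment Gap Theorem}

For three partitions, the optimal pairwise matchings link the clusters into cycles of length at most $3\ell$, and the spectral gap of a cycle gives Prop.~\ref{prop:three}. For large $n$, the graph of matchings may have very sparse cuts, and this argument is not available. The main result says that the order $\ell^{-2}$ is correct nevertheless.

\begin{theorem}[Alignment Gap Theorem]\label{thm:gap}
There is an absolute constant $c>0$ such that
\[
2-\frac{4\pi^2}{27\,\ell^2}\;\leq\;\gamma_\ell\;\leq\;\kappa_\ell\;\leq\;2-\frac{c}{\ell^2}
\]
for all $\ell\geq2$.
\end{theorem}

The proof gives $c=10^{-15}$. We have not optimized this constant, and the content of the theorem is the order of $2-\kappa_\ell$.

The idea is as follows. If $F$ is close to $G$, then a typical sample partition nearly satisfies the equation of the Mean Partition Theorem \cite{Dimitriadou2002,Jain2016}: it is close to the average of the sample aligned to it. We group the rows of a mean partition into blocks of controlled total diameter and show that little matching cost is spent between blocks. The matchings then pull rows towards the interior of their blocks. This pull bounds the error in the equation from below.

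\subsection{Two Clusters and Hard Partitions}

For two clusters, the example is extremal among samples of every size.

\begin{theorem}\label{thm:two}
Every sample of partitions with two clusters satisfies $g\leq\frac53G$. Hence $\kappa_2=5/3$.
\end{theorem}

The proof reduces the claim to a sharp inequality for random vectors (Prop.~\ref{prop:vectors}). It draws on the solution of Gr\"unbaum's conjecture on projection constants by Chalmers and Lewicki \cite{Chalmers2010}.

Both theorems include hard partitions. For these, there is also a bound that is independent of $\ell$. It lies below $\gamma_\ell$ for all $\ell\geq5$.

\begin{proposition}\label{prop:hard}
Every sample of hard partitions satisfies $g\leq\frac{31}{16}G$.
\end{proposition}

\section{Applications of the Gap Theorems}

This section draws consequences for (i) cluster stability and (ii) Wasserstein barycenters.

\subsection{Cluster Stability}

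Suppose that each candidate number $k\geq2$ of clusters comes with a sample whose scores are $G_k$ and $g_k$. If $\ell$ minimizes $G_k$, then
\[
g_\ell\leq\kappa_\ell\,G_\ell=\kappa_\ell\min_k G_k\leq\kappa_\ell\min_k g_k.
\]
Thus selection by pairwise alignments loses at most the factor $\kappa_\ell$ in the multiple alignment score.

Without assumptions on the samples, this factor is best possible. Take a sample with $\ell$ clusters whose ratio is close to $\kappa_\ell$. Shrinking it towards the uniform partition makes $G_\ell$ as small as we like and preserves the ratio. For each other $k$, take copies of two partitions, placed such that $G_k$ slightly exceeds $G_\ell$. These samples have $g_k=G_k$. The shrinking also shows that a small value of $G$ alone does not force the ratio $g/G$ towards $1$.

\subsection{Wasserstein Barycenters}

The inequality $g\leq\kappa_\ell G$ holds for arbitrary configurations of $\ell$ points. Indeed, moving the centroid of every configuration to the origin subtracts the same non-negative amount from $g$ and $G$. A common scaling and translation then turns the configurations into partitions.

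Let $\nu_1,\ldots,\nu_n$ be uniform measures on $\ell$ points each. The squared Wasserstein distance between two such measures is $W_2^2=\delta^2/\ell$. We obtain
\[
\frac1{n^2}\sum_{i<j}W_2^2(\nu_i,\nu_j)\;\leq\;\min_\nu\frac1n\sum_iW_2^2(\nu_i,\nu)\;\leq\;\frac{\kappa_\ell}{n^2}\sum_{i<j}W_2^2(\nu_i,\nu_j),
\]
where $\nu$ ranges over all probability measures. The left inequality is \cite{Lindheim2022b}, Prop.~4.2. The right one improves the factor $2$ that results from the proof of Prop.~4.3 there.

The middle term equals the minimum of $n^{-2}\sum_{i<j}\E\norm{\vec x_i-\vec x_j}^2$ over all couplings of the $\nu_i$ (\cite{Lindheim2022a}, Prop.~2.6). Our lower bound for the polygons holds triple by triple, so it applies to every coupling. Hence the best factor on the right is again $2-\Theta(\ell^{-2})$, and it is $5/3$ for measures on two points.

\section{Conclusion}

A consistent labelling can raise the instability of an ensemble by the factor $2-\Theta(\ell^{-2})$, and by no more. Three polygons attain this order, and they are exactly extremal for three partitions and for two clusters. Two questions remain open: (1) whether $\kappa_\ell=\gamma_\ell$ for all $\ell\geq3$; and (2) what the best constant is for hard partitions.

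\appendix

\section{Geometry of Alignments}

This section collects the tools for the upper bounds.

\subsection{Notations}

Indices $i$ and $j$ are drawn independently and uniformly from $\{1,\ldots,n\}$. We write $\E$ for the expectation over both and $\E_j$ for the expectation over $j$.

We fix a representation $\vec M$ of a mean partition, with rows $\vec m_1,\ldots,\vec m_\ell$. We choose $\vec X_i\in X_i$ in optimal position with $\vec M$ and set $\vec U_i=\vec X_i-\vec M$. Then $F=\E\norm{\vec U_i}^2$.

We also fix permutation matrices $\vec P_{ij}$ such that $\vec X_i$ and $\vec P_{ij}\vec X_j$ are in optimal position, $\vec P_{ii}=\vec I$, and $\vec P_{ji}=\vec P_{ij}^T$. A cycle of $\vec P_{ij}$ is an orbit $C\subseteq[\ell]$ of the underlying permutation. Fixed points count as cycles.

For $A\subseteq[\ell]$, let $\norm{\vec Y}_A$ be the norm of the rows of $\vec Y$ indexed by $A$. Let $\delta_A(\vec Y,\vec Z)$ be the minimum of $\norm{\vec Y-\vec P\vec Z}_A$ over all permutations $\vec P$ that preserve $A$. This is a pseudometric. Finally, $\diam A$ denotes the diameter of $\{\vec m_k:k\in A\}$.

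\subsection{Residuals}

The residual of the $i$-th partition is
\[
\vec R_i=\vec X_i-\E_j\,\vec P_{ij}\vec X_j.
\]
The first statement below is the partition version of \cite{Lindheim2022b}, Remark 4.6.

\begin{lemma}\label{lemma:residual}
We have $\E\norm{\vec R_i}^2\leq G-F$. Moreover, every $\vec Z\in\R^{\ell\times m}$ satisfies
\[
\E\inner{\vec X_i-\vec Z,\vec R_i}=\tfrac12G-\tfrac12\E\inner{\vec Z-\vec P_{ij}\vec Z,\ \vec X_i-\vec P_{ij}\vec X_j}.
\]
\end{lemma}

\begin{proof}
Evaluating the Fr\'echet function at the average $\vec X_i-\vec R_i$ gives
\[
F\leq\E_j\norm{\vec P_{ij}\vec X_j-(\vec X_i-\vec R_i)}^2=\E_j\,\delta(X_i,X_j)^2-\norm{\vec R_i}^2.
\]
Averaging over $i$ proves the first claim. Let $\vec Y_i=\vec X_i-\vec Z$. Exchanging $i$ and $j$ and using $\vec P_{ji}=\vec P_{ij}^T$, we find
\[
\E\inner{\vec Y_i,\vec R_i}=\E\inner{\vec Y_i,\vec X_i-\vec P_{ij}\vec X_j}=-\E\inner{\vec P_{ij}\vec Y_j,\vec X_i-\vec P_{ij}\vec X_j}.
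\]
The average of the last two expressions gives the second claim.
\end{proof}

\subsection{Cycles}

\begin{lemma}\label{lemma:cycle}
Let $C$ be a cycle of $\vec P_{ij}$, and let $a=\norm{\vec U_i}_C$ and $b=\norm{\vec U_j}_C$. Then
\begin{enumerate}
\item $\abs{a-b}\leq\norm{\vec X_i-\vec P_{ij}\vec X_j}_C\leq a+b$,
\item $\norm{\vec X_i-\vec X_j}_C^2-\norm{\vec X_i-\vec P_{ij}\vec X_j}_C^2\leq4ab$,
\item $\norm{\vec M-\vec P_{ij}\vec M}_C\leq2(a+b)$,
\item $(\diam C)^2\leq4\abs{C}\max(a,b)^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Two matrices in optimal position cannot be brought closer by permuting the rows in $C$. Hence $\delta_C(\vec X_i,\vec M)=a$, $\delta_C(\vec X_j,\vec M)=b$, and $\delta_C(\vec X_i,\vec X_j)=\norm{\vec X_i-\vec P_{ij}\vec X_j}_C$. The triangle inequality for $\delta_C$ gives (1).

Statement (2) follows from (1) and $\norm{\vec X_i-\vec X_j}_C\leq a+b$. Statement (3) follows from (1) and
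\[
\vec M-\vec P_{ij}\vec M=(\vec X_i-\vec P_{ij}\vec X_j)-\vec U_i+\vec P_{ij}\vec U_j.
\]
The cycle defines a closed polygonal path through the points $\vec m_k$, $k\in C$. By (3) and the Cauchy--Schwarz inequality, its length is at most $2\sqrt{\abs C}\,(a+b)$. The diameter is at most half the length, which proves (4).
\end{proof}

\subsection{Growing and Collapsing Balls}

The next lemma is a variant of the ball construction of Jerrard \cite{Jerrard1999} and Sandier \cite{Sandier1998}. We merge whole families of balls, not only intersecting pairs.

\begin{lemma}\label{lemma:balls}
Let $\mu$ be a measure on $[\ell]$ with positive weights, and let $\Delta>0$. There are successively coarser decompositions $\set B_1,\set B_2,\ldots$ of $[\ell]$ into blocks with the following properties:
\begin{enumerate}
\item Each block $B\in\set B_t$ has a closed ball of radius $t\Delta\mu(B)$ that contains $\vec m_k$ for all $k\in B$.
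\item If the balls of two or more blocks of $\set B_t$ lie in a ball of radius $r$, then their radii sum to less than $r$.
\item If $C\subseteq[\ell]$ meets $B\in\set B_t$ and $\diam C\leq\Delta\mu(B)$, then $C$ lies in one block of $\set B_{t+1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Start from singletons $\{k\}$ with balls of radius zero about $\vec m_k$. At stage $t$, first inflate the ball of each current block $B$ about its center to radius $t\Delta\mu(B)$. Then repeat the following step as long as possible. If two or more balls fit into a ball whose radius is the sum of their radii, replace them by that ball and unite their blocks. The result is $\set B_t$, and it satisfies (1) and (2).

Two intersecting balls always admit a merge, so the balls of each $\set B_t$ are disjoint. Under the assumption of (3), all $\vec m_k$ with $k\in C$ lie in the inflated ball of $B$ at stage $t+1$. They therefore lie in one ball of $\set B_{t+1}$. By disjointness, $C$ is contained in the block of that ball.
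\end{proof}

\begin{lemma}\label{lemma:collapse}
Given balls in $\R^m$ with radii $r_1,\ldots,r_q$, there is a $1$-Lipschitz map $\psi:\R^m\to\R^m$ that is constant on each ball and moves no point by more than $r_1+\cdots+r_q$.
\end{lemma}

\begin{proof}
We use induction, starting from the identity. Let $\psi'$ be such a map for the first $q-1$ balls. It sends the last ball into some closed ball with radius $r_q$ and center $\vec z$. Let $p$ be the nearest point projection onto the latter ball. As for every closed convex set, $\vec x\mapsto\vec x-p(\vec x)$ is $1$-Lipschitz. The map $\chi(\vec x)=\vec z+\vec x-p(\vec x)$ sends this ball to $\vec z$ and moves each point by at most $r_q$. Take $\psi=\chi\circ\psi'$.
\end{proof}

\section{Proofs}

\subsection{Proof of Proposition \ref{prop:three}}

Consider the graph whose $3\ell$ vertices are the rows of $\vec X_1,\vec X_2,\vec X_3$ and whose edges are the three optimal matchings. It is a disjoint union of cycles of length at most $3\ell$. Hence every non-zero eigenvalue of its Laplacian $\vec L$ is at least $\lambda=2-2\cos\alpha$.

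Stack the matrices $\vec X_i$ into a matrix $\vec Y$. Then $\vec L\vec Y$ is the stack of the matrices $3\vec R_i$, and $\inner{\vec Y,\vec L\vec Y}=\sum_{i<j}\delta(X_i,X_j)^2=\frac92G$. Lemma \ref{lemma:residual} gives
\[
G-F\geq\frac1{27}\norm{\vec L\vec Y}^2\geq\frac{\lambda}{27}\inner{\vec Y,\vec L\vec Y}=\frac\lambda6G.
\]
Thus $g=2F\leq(2-\lambda/3)G=\gamma_\ell G$. \qed

\subsection{Proof of Theorem \ref{thm:gap}}

The lower bounds follow from Eq.~\eqref{eq:example} and $\sin x\leq x$. Since $g=2F$ and $2/(1+x)\leq2-x$ on $[0,1]$, it remains to prove
\begin{equation}\label{eq:goal}
G-F\geq10^{-15}\ell^{-2}F.
\end{equation}
We may assume that $F>0$ and $G-F\leq F/2000$. We regard the sample as real matrices and rescale such that $F=\ell$. For $A\subseteq[\ell]$, let
\[
\tau(A)=\E\norm{\vec U_i}_A^2\qquad\text{and}\qquad\mu(A)=\abs A+\tau(A).
\]
Then $\tau([\ell])=F$, $\mu([\ell])=2\ell$, and $\mu(A)^2\geq4\abs A\tau(A)$. We fix the constants
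\[
T=600,\qquad\Delta=4000,\qquad\eta=4/\Delta=10^{-3},
\]
and apply Lemma \ref{lemma:balls} to $\mu$ and $\Delta$.

\step{1}
We first select a stage. The weight of a cycle $C$ of $\vec P_{ij}$ is $(a+b)^2$, with $a$ and $b$ as in Lemma \ref{lemma:cycle}. The expected total weight of all cycles is at most $2\E(\norm{\vec U_i}^2+\norm{\vec U_j}^2)=4F$.

For each cycle, there is at most one $t$ such that the cycle lies in a block of $\set B_{t+1}$ but in no block of $\set B_t$. Hence there is a $t\in\{1,\ldots,T\}$ for which these cycles have expected total weight
\[
W_0\leq4F/T.
\]
We fix this $t$, which does not depend on $i$ or $j$. From now on, blocks are those of $\set B_t$ unless stated otherwise. A set is \emph{crossing} if it lies in no block of $\set B_t$, and \emph{wide} if it lies in no block of $\set B_{t+1}$. Let $W$ be the expected total weight of the crossing cycles. It is the sum of $W_0$ and the expected total weight of the wide cycles. Parts 2--4 show that $W\leq F/4$.

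\step{2}
Let $\set H_i$ be the family of all wide sets $C\subseteq[\ell]$ with
\[
(\diam C)^2\leq4\abs C\,\norm{\vec U_i}_C^2.
\]
Let $H_i$ be the union of all blocks that meet a member of $\set H_i$. This set depends on $i$ only. We claim that
\begin{equation}\label{eq:light}
\tau(H_i)\leq\eta^2\norm{\vec U_i}^2.
\end{equation}
As in Vitali's covering lemma, repeatedly pick a remaining member of $\set H_i$ of largest diameter and discard all remaining members that meet it, including itself. The picked sets are disjoint.

Let $C$ be a picked set, $s=\diam C$, and $k\in C$. Let $N\supseteq C$ be the union of the blocks that meet a set discarded in the step of $C$. These sets are wide and have diameter at most $s$. By Lemma \ref{lemma:balls}(3), each block $B\subseteq N$ satisfies $\Delta\mu(B)<s$. Its ball therefore has radius less than $ts$, and it contains a point within distance $2s$ of $\vec m_k$. So all these balls lie in the ball of radius $2s+2ts\leq4ts$ about $\vec m_k$.

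There are at least two such blocks, because $C$ is wide. Lemma \ref{lemma:balls}(2) yields $t\Delta\mu(N)<4ts$, that is, $\mu(N)<\eta s$. Consequently,
\[
4\abs C\,\tau(N)\leq\mu(N)^2\leq\eta^2s^2\leq4\eta^2\abs C\,\norm{\vec U_i}_C^2.
\]
The sets $N$ cover $H_i$. Dividing by $4\abs C$ and summing over the picked sets proves \eqref{eq:light}.

\step{3}
Next we bound the cost of matching within blocks only,
\[
G'=\E\sum_{B\in\set B_t}\delta_B(\vec X_i,\vec X_j)^2.
\]
Replace $\vec P_{ij}$ by the identity on each crossing cycle. The resulting permutation preserves all blocks. By Lemma \ref{lemma:cycle}(2), each replacement raises the cost by at most $4ab\leq(a+b)^2$. The crossing cycles that are not wide thus contribute at most $W_0$ in expectation.

By Lemma \ref{lemma:cycle}(4), a wide cycle with $a\geq b$ belongs to $\set H_i$ and so lies in $H_i$. The Cauchy--Schwarz inequality bounds the contribution of these cycles by $4\norm{\vec U_i}\norm{\vec U_j}_{H_i}$. Since $j$ is independent of $i$, Eq.~\eqref{eq:light} gives
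\[
\E_j\norm{\vec U_j}_{H_i}\leq\sqrt{\tau(H_i)}\leq\eta\norm{\vec U_i}.
\]
Their expected contribution is therefore at most $4\eta F$. Wide cycles with $b>a$ lie in $H_j$ and obey the same bound. Hence
\begin{equation}\label{eq:blockcost}
G'\leq G+W_0+8\eta F.
\end{equation}

\step{4}
For a block $B$, let $\Phi_i(B)=\E_j\,\delta_B(\vec X_i,\vec X_j)^2$. Replace the rows of $\vec M$ in $B$ by those of $\vec X_i$. The Fr\'echet function of the new matrix is at most $\Phi_i(B)+F-\tau(B)$. Since $\vec M$ is a minimizer among all real matrices, we have
\[
\Phi_i(B)-\tau(B)\geq0\qquad\text{for all $i$ and $B$}.
\]
Optimal position and the triangle inequality give $\norm{\vec U_i}_B=\delta_B(\vec X_i,\vec M)\leq\delta_B(\vec X_i,\vec X_j)+\norm{\vec U_j}_B$. Squaring and averaging over $j$ yields
\[
\norm{\vec U_i}_B^2\leq2\bigl(\Phi_i(B)-\tau(B)\bigr)+4\tau(B).
\]
We sum over the blocks in $H_i$ and add the non-negative terms $2(\Phi_i(B)-\tau(B))$ of the other blocks to the right side. With \eqref{eq:light}, this gives
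\[
\E\norm{\vec U_i}_{H_i}^2\leq2(G'-F)+4\eta^2F.
\]
A wide cycle with $a\geq b$ lies in $H_i$ and has weight at most $4a^2$, and symmetrically for $b>a$. Hence $W\leq W_0+8\,\E\norm{\vec U_i}_{H_i}^2$. Inserting \eqref{eq:blockcost}, we obtain
\begin{align*}
W&\leq16(G-F)+17W_0+(128\eta+32\eta^2)F\\
&\leq(0.008+0.1134+0.1281)F\;\leq\;F/4.
\end{align*}

\step{5}
Finally, we test the residuals against a collapsed copy of $\vec M$. The radii of the balls of $\set B_t$ sum to $2t\Delta\ell\leq4.8\cdot10^6\ell$. Let $\psi$ be the map of Lemma \ref{lemma:collapse} for these balls, and let $\vec Z$ be the matrix with rows $\psi(\vec m_k)$. Since $F=\ell$, we have $\norm{\vec M-\vec Z}\leq4.8\cdot10^6\ell\sqrt F$ and thus
\[
\bigl(\E\norm{\vec X_i-\vec Z}^2\bigr)^{1/2}\leq\sqrt F+\norm{\vec M-\vec Z}\leq5\cdot10^6\ell\sqrt F.
\]
The matrix $\vec Z-\vec P_{ij}\vec Z$ vanishes on every cycle inside a block. On a crossing cycle $C$, the Lipschitz property and Lemma \ref{lemma:cycle}(1),(3) give
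\[
\norm{\vec Z-\vec P_{ij}\vec Z}_C\,\norm{\vec X_i-\vec P_{ij}\vec X_j}_C\leq2(a+b)^2.
\]
Now $F\leq G$, Lemma \ref{lemma:residual}, and the Cauchy--Schwarz inequality imply
\[
\frac F4\leq\frac G2-W\leq\E\inner{\vec X_i-\vec Z,\vec R_i}\leq5\cdot10^6\ell\sqrt{F\,(G-F)}.
\]
Hence $G-F\geq F/(4\cdot10^{14}\ell^2)$, which proves \eqref{eq:goal}. \qed

\subsection{Proof of Theorem \ref{thm:two}}

We use Gr\"unbaum's conjecture in its matrix form; see \cite{Deregowska2022}, Theorems 1.1 and 2.4.

\begin{theorem}[Chalmers and Lewicki \cite{Chalmers2010}]\label{thm:grunbaum}
Let $(q_{rs})$ be a real orthogonal projection matrix of rank two. Then $\sum_{r,s}t_rt_s\abs{q_{rs}}\leq4/3$ for every non-negative unit vector $(t_r)$. Equivalently, the matrix $(\abs{q_{rs}})$ has spectral norm at most $4/3$.
\end{theorem}

In the next two statements, $\vec x$ and $\vec y$ are independent random unit vectors with the same finitely supported distribution, and $\vec\Sigma=\E\,\vec x\vec x^T$. All other symbols introduced there are local.

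\begin{lemma}\label{lemma:grunbaum}
Let $\vec B$ be positive semidefinite. Suppose that the eigenvalues of $\vec B\vec\Sigma$ are at most $1/2$ and sum to $1$. Then every function $f\geq0$ satisfies
\[
\E\bigl[f(\vec y)\,\abs{\inner{\vec x,\vec B\vec y}}\bigr]\leq\tfrac23\bigl(\E f(\vec y)^2\bigr)^{1/2}.
\]
\end{lemma}

\begin{proof}
Let $\vec x$ take the value $\vec x_r$ with probability $w_r$. The symmetric matrix with entries $k_{rs}=2\sqrt{w_rw_s}\inner{\vec x_r,\vec B\vec x_s}$ has the same non-zero eigenvalues as $2\vec B\vec\Sigma$. Its eigenvalues thus lie in $[0,1]$ and sum to $2$. Such a vector of eigenvalues is a convex combination of $0$-$1$ vectors with two ones. Hence $(k_{rs})$ is a convex combination of orthogonal projections of rank two. By Theorem \ref{thm:grunbaum}, the matrix $(\abs{k_{rs}})$ has spectral norm at most $4/3$. Evaluate its bilinear form at $(\sqrt{w_r})$ and $(\sqrt{w_s}f(\vec x_s))$.
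\end{proof}

\begin{proposition}\label{prop:vectors}
Let $a=\E\abs{\inner{\vec x,\vec y}}$ and $b=\max_{\norm{\vec u}=1}\E\abs{\inner{\vec x,\vec u}}$. Then $5a\leq2+3b^2$.
\end{proposition}

\begin{proof}
Suppose that $5a>2+3b^2$. We have $a\leq b\leq1$. With $d=b-a\geq0$, the assumption reads
\begin{equation}\label{eq:d}
(3b-2)(1-b)>5d.
\end{equation}
Hence $2/3<b<1$, and the assumption then gives $a>2/3$.

Let $(1+\varepsilon)/2$ be the largest eigenvalue of $\vec\Sigma$, with unit eigenvector $\vec e$. We have $\varepsilon<1$, because $b<1$. We have $\varepsilon>0$, because otherwise Lemma \ref{lemma:grunbaum} with $\vec B=\vec I$ gives $a\leq2/3$. Define
\[
c=\inner{\vec y,\vec e},\qquad t=2c^2-1,\qquad
\vec B=\frac{\vec e\vec e^T}{1+\varepsilon}+\frac{\vec I-\vec e\vec e^T}{1-\varepsilon}.
\]
Then $\E t=\varepsilon$, and $\vec B$ satisfies the assumptions of Lemma \ref{lemma:grunbaum}. Let $V$ be the variance of $t$. We bound $V$ from both sides and then derive a contradiction.

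\step{1}
We show that
\begin{equation}\label{eq:Vlow}
\varepsilon<\tfrac13\qquad\text{and}\qquad V\geq(1-\varepsilon)\bigl(\tfrac1{12}+\varepsilon\bigr).
\end{equation}
The decomposition $\vec I=(1-\varepsilon)\vec B+\frac{2\varepsilon}{1+\varepsilon}\vec e\vec e^T$ and Lemma \ref{lemma:grunbaum} give
\[
a\leq\tfrac23(1-\varepsilon)+\varepsilon q,\qquad\text{where } q=\frac{2b^2}{1+\varepsilon}.
\]
The Cauchy--Schwarz inequality shows $q\leq1$. Comparing with $5a>2+3b^2$ yields
\begin{equation}\label{eq:q}
q\,(9-21\varepsilon)<8-20\varepsilon.
\end{equation}
For $\varepsilon\geq3/7$, the left side is at least $9-21\varepsilon>8-20\varepsilon$. So $\varepsilon<3/7$. Inserting $q>8/(9+9\varepsilon)$ into \eqref{eq:q} now gives $15\varepsilon^2<5\varepsilon$, that is, $\varepsilon<1/3$.

H\"older's inequality gives $(\E c^2)^3\leq(\E\abs c)^2\,\E c^4\leq b^2\,\E c^4$. Since $\E c^2=(1+\varepsilon)/2$ and $\E c^4=((1+\varepsilon)^2+V)/4$, this means
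\begin{equation}\label{eq:holder}
\frac1q\leq1+\frac{V}{(1+\varepsilon)^2}.
\end{equation}
From \eqref{eq:q} and \eqref{eq:holder} we get $V>(1-\varepsilon)(1+\varepsilon)^2/(8-20\varepsilon)$. This implies \eqref{eq:Vlow}, because
\[
12(1+\varepsilon)^2-(8-20\varepsilon)(1+12\varepsilon)=4-52\varepsilon+252\varepsilon^2>0.
\]

\step{2}
We show that
\begin{equation}\label{eq:Vup}
V<(1+\varepsilon)/4.
\end{equation}
Let $\sigma=1-\varepsilon^2$ and $\theta=\varepsilon/\sigma$. Write $\vec B\vec y=\beta\vec y+\vec z$ with $\vec z\perp\vec y$. Then
\[
\beta=1-\theta(t-\varepsilon),\qquad\norm{\vec z}^2=\theta^2(1-t^2),\qquad\E\beta=1,\qquad\E\beta^2=1+\theta^2V.
\]
Since $\varepsilon<1/3$, we have $\beta\geq(1+\varepsilon)^{-1}\geq3/4$ and $\beta^2\leq(1-\varepsilon)^{-2}\leq1+4\varepsilon$. The identities $1-t^2=\sigma\beta^2-(t-\varepsilon)^2/\sigma$ and $\beta^4=4\beta-3+(\beta-1)^2(\beta^2+2\beta+3)$ give
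\[
\beta^2(1-t^2)=\sigma(4\beta-3)+\frac{(t-\varepsilon)^2}{\sigma}\Bigl[\varepsilon^2(\beta^2+2\beta+3)-\beta^2\Bigr].
\]
The bracket is at most $(3-4\beta)(1+2\beta)/9\leq0$. Hence $\E[\beta^2\norm{\vec z}^2]\leq\theta^2\sigma$.

Let $\vec h=\E_{\vec x}[\sgn\inner{\vec x,\vec y}\,\vec x]$ and $D=b-\inner{\vec h,\vec y}$. Both are functions of $\vec y$. The definition of $b$ gives $\norm{\vec h}\leq b$. Thus $D\geq0$, $\E D=d$, and $\norm{\vec h-b\vec y}^2\leq2bD$. It follows that
\[
\E_{\vec x}\abs{\inner{\vec x,\vec B\vec y}}\geq\inner{\vec h,\vec B\vec y}=\beta(b-D)+\inner{\vec h-b\vec y,\vec z}\geq\beta(b-D)-\norm{\vec z}\sqrt{2bD}.
\]
We multiply by $\beta$ and take expectations. Lemma \ref{lemma:grunbaum} with $f=\beta$ and the Cauchy--Schwarz inequality give
\[
\tfrac23+\tfrac13\theta^2V\;\geq\;\tfrac23\sqrt{1+\theta^2V}\;\geq\;b\,(1+\theta^2V)-(1+4\varepsilon)d-\theta\sqrt{2bd\sigma}.
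\]
Since $b>2/3$, we have $b(1-b)\leq2/9$, and \eqref{eq:d} implies $b-\frac23>\frac{15}2bd$. We also have $d\leq\frac32bd$. Therefore
\begin{align*}
\theta\sqrt{2bd\sigma}&\geq b-\tfrac23-(1+4\varepsilon)d+\tfrac13\theta^2V\\
&>6(1-\varepsilon)bd+\tfrac13\theta^2V\;\geq\;\theta\sqrt{8(1-\varepsilon)bdV}.
\end{align*}
This forces $d>0$ and $\sigma>4(1-\varepsilon)V$, which is \eqref{eq:Vup}.

\step{3}
We show that
\begin{equation}\label{eq:quartic}
9a\leq6+\tfrac72\varepsilon^2-2\bigl(\tfrac12-\varepsilon^2-V\bigr)^2.
\end{equation}
Let $r=\inner{\vec x,\vec y}$. We use a quartic majorant of $\abs r$, a device from the study of projection constants and spherical codes \cite{Bukh2020,Deregowska2022,Koenig1994}:
\[
2+11r^2-4r^4-9\abs r=(2\abs r-1)^2(1-\abs r)(2+\abs r)\geq0.
\]
Write $\vec y=c\vec e+s\vec\omega$ and $\vec x=c'\vec e+s'\vec\omega'$ by the same rule, with unit vectors $\vec\omega,\vec\omega'\perp\vec e$. Then $r=cc'+ss'\rho$, where $\rho=\inner{\vec\omega,\vec\omega'}$. The moments
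\[
\E[(cc')^p(ss'\rho)^k]=\norm{\E[c^p(s\vec\omega)^{\otimes k}]}^2
\]
are non-negative. The one with $p=k=1$ vanishes, because $\vec e$ is an eigenvector of $\vec\Sigma$. For a function $w\geq0$, let $J(w)=\E[w(\vec x)w(\vec y)(1-\rho^2)]$. Expanding the powers of $r$ and using $\rho^4\geq1-2(1-\rho^2)$, we get
\begin{align*}
\E r^2&=(\E c^2)^2+(\E s^2)^2-J(s^2),\\
\E r^4&\geq(\E c^4)^2+6(\E c^2s^2)^2+(\E s^4)^2-6J(c^2s^2)-2J(s^4).
\end{align*}
Since $2(1-\rho^2)=\norm{\vec\omega\vec\omega^T-\vec\omega'\vec\omega'^T}^2$, the variance identity gives
\[
J(w)=\E[w]\,K(w),\qquad\text{where } K(w)=\min_{\vec Q}\E\bigl[w\,\norm{\vec\omega\vec\omega^T-\vec Q}^2\bigr].
\]
As a minimum of linear functions of $w$, the function $K$ is superadditive. So $K(s^2)\geq K(c^2s^2)+K(s^4)$. Moreover, $8\E s^4\leq11\E s^2$, and \eqref{eq:Vlow} gives
\[
24\,\E c^2s^2=6(1-\varepsilon^2-V)\leq\tfrac{11}2(1-\varepsilon)=11\,\E s^2.
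\]
Hence $24J(c^2s^2)+8J(s^4)\leq11J(s^2)$, and we conclude that
\[
9a\leq2+11\bigl[(\E c^2)^2+(\E s^2)^2\bigr]-4\bigl[(\E c^4)^2+6(\E c^2s^2)^2+(\E s^4)^2\bigr].
\]
Substitute $c^2=(1+t)/2$ and $s^2=(1-t)/2$. With $\xi=\E t^2=\varepsilon^2+V$, the two brackets equal $(1+\varepsilon^2)/2$ and $(1-\xi+\xi^2+\varepsilon^2)/2$. This gives \eqref{eq:quartic}.

\step{4}
There are two cases.
\begin{enumerate}
\item $\varepsilon\leq1/8$: Eq.~\eqref{eq:Vup} gives $\frac12-\varepsilon^2-V\geq\frac{13}{64}$. Then \eqref{eq:quartic} yields $9a\leq6+\frac7{128}-2(\frac{13}{64})^2<6$. This contradicts $a>2/3$.
\item $1/8<\varepsilon<1/3$: Eqs.~\eqref{eq:holder} and \eqref{eq:Vup} give $q\geq9/11$. Together with \eqref{eq:quartic}, we obtain
\[
5a-2\leq\tfrac43+\tfrac{35}{18}\varepsilon^2\leq\tfrac{27}{22}(1+\varepsilon)\leq3b^2.
\]
The middle inequality holds at $\varepsilon=1/8$ and $\varepsilon=1/3$, and by convexity in between. This contradicts $5a>2+3b^2$.\qedhere
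\end{enumerate}
\end{proof}

\subsubsection*{Proof of Theorem \ref{thm:two}}

The two rows of $\vec X_i$ are $\frac12\vec 1_m\pm\vec v_i$, and relabelling changes the sign of $\vec v_i$. Let
\[
S=\E\norm{\vec v_i}^2,\qquad A=\E\abs{\inner{\vec v_i,\vec v_j}},\qquad
B=\max_{s_i=\pm1}\norm{\E\,s_i\vec v_i}=\max_{\norm{\vec u}=1}\E\abs{\inner{\vec v_i,\vec u}}.
\]
Then $G=4(S-A)$ and $g=4(S-B^2)$. So $g\leq\frac53G$ is equivalent to $5A\leq2S+3B^2$.

We may assume that $L=\E\norm{\vec v_i}>0$. Let $\vec x$ take the value $\vec v_i/\norm{\vec v_i}$ with probability $\norm{\vec v_i}/(nL)$. In the notation of Prop.~\ref{prop:vectors}, we have $A=L^2a$ and $B=Lb$. Hence $5A\leq2L^2+3B^2\leq2S+3B^2$. Since $\gamma_2=5/3$, Eq.~\eqref{eq:example} shows that the constant is attained. \qed

\subsection{Proof of Proposition \ref{prop:hard}}

Following Gusfield \cite{Gusfield2002}, we consider the pairs of data points that share a cluster in exactly one of $X_i$ and $X_j$, and call them conflicts. Take a maximal family of disjoint conflicts, and let $N$ be its size. The two partitions coincide on the remaining $m-2N$ points. Hence $\delta(X_i,X_j)^2\leq4N$.

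Let $p_i(z)$ be the fraction of indices $h$ for which $\vec X_i$ and $\vec P_{ih}\vec X_h$ give the data point $z$ different labels. This number is an entry of column $z$ of $\vec R_i$. If $\{z,z'\}$ is a conflict, then every $X_h$ disagrees with $X_i$ or with $X_j$ on whether $z$ and $z'$ share a cluster. Therefore
\[
p_i(z)+p_i(z')+p_j(z)+p_j(z')\geq1,
\]
and the four squares sum to at least $1/4$. Summing over the family gives
\[
\norm{\vec R_i}^2+\norm{\vec R_j}^2\geq N/4\geq\delta(X_i,X_j)^2/16.
\]
Lemma \ref{lemma:residual} now yields $G-F\geq G/32$, that is, $g\leq\frac{31}{16}G$. \qed

\end{document}
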